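# The Performance Bias of $W$-step MDPs: A First-Mismatch Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $W$-step Markov decision process, the agent sees the state once every $W$ steps and commits to all its actions until the next observation. The central theorem of the `MetaStep` paper bounds the resulting loss of optimal value by an index $D(P)$ of the stochasticity of the transitions. We bound this loss with a one-paragraph argument: an agent that acts on predicted states behaves like a closed-loop agent until its first wrong prediction. The resulting bound is the exact worst case. It also reveals that **the original inequality is false as printed for signed rewards**, already on a three-state example. We obtain the printed inequality for nonnegative rewards and, more generally, for every choice of parameters at which it is valid. For signed rewards, we show that its leading constant $2$ has to be raised to $1+\sqrt2$, and that this suffices.

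## 1 Introduction

Playing several actions per observation shortens the effective horizon of a *reinforcement learning* problem, at the price of a less reactive agent. The paper *Trading-off Statistical and Computational Efficiency via $W$-step MDPs: A Policy Gradient Approach*, hereafter [MS], quantifies this price in its Theorem 2.1. We take this as its main theorem, since its sample complexity results follow by substitution into known policy gradient guarantees.

The argument of [MS] modifies the *environment*. It builds a non-stationary, partly deterministic transition model and argues that open-loop and closed-loop control have the same optimal value there. It then returns to the true model by telescoping trajectory densities, once for each of two optimal policies. A second route (Li et al., 2025) clones the action sequences of an optimal policy, controls the total variation error of replaying them, and converts that error into a loss of value through a separate theorem.

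In this paper, we keep the environment fixed and work with a single stopping time. The proof requires no auxiliary model, simulation lemma, Bellman equation, or distance between distributions.

**Original Contribution.** Our results are organized as follows.

- In Section 2, we state the bound on the performance bias (Theorem 2.1) and put it in the form used by [MS] (Corollary 2.2).
- In Section 3, we describe the $W$-step policy on which the proof rests.
- In Section 4, we show that the bound is attained (Theorem 4.1), refute the printed constant, and identify the correct one (Theorem 4.2).

Section 5 credits the ideas we build on. Appendix A contains all proofs. The upper bound does not depend on Section 4.

## 2 Setting

We first fix the notation (Sections 2.1 and 2.2) and then state the main result (Section 2.3).

### 2.1 Preliminaries

**Markov Decision Processes.** An MDP $\mathcal M$ has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, and a measurable reward $r:\mathcal S\times\mathcal A\to[r_-,r_+]$. Its discount factor is $\gamma\in[0,1]$ and its horizon is $H\in\mathbb N\cup\{\infty\}$, with $\gamma<1$ if $H=\infty$. We write $\Delta:=r_+-r_-$. In [MS], rewards lie in $[-R_{\max},R_{\max}]$, so $\Delta=2R_{\max}$.

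**Policies and Values.** A Markovian policy $\pi$ draws $a_t\sim\pi_t(\cdot|s_t)$. Its value is
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t=0}^{H-1}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],$$
and $V^*(s)=\sup_\pi V^\pi(s)$.

**Stochasticity.** With $P(s'|s,a)$ denoting the probability of the single state $s'$, let
$$D=D(P):=\sup_{s,a}\,\min_{s'}\,\{1-P(s'|s,a)\}.$$
By this definition, we can fix a *predictor* $f:\mathcal S\times\mathcal A\to\mathcal S$ such that[^1]
$$P(f(s,a)\,|\,s,a)\ge 1-D\qquad\text{for all }s,a.\tag{1}$$

[^1]: On uncountable spaces, $f$ can be taken measurable. If $D=1$, any constant works. Otherwise, the Borel set $\{(s,a,s'):P(s'|s,a)\ge1-D\}$ has a finite, nonempty section over each $(s,a)$. A Borel set with nonempty countable sections contains the graph of a Borel function (Lusin–Novikov; Kechris, 1995, Theorem 18.10).

### 2.2 $W$-step Markov Decision Processes

Fix an integer $W\ge1$. At each time $t$ divisible by $W$, a *$W$-step policy* $\pi^W$ observes $s_t$ and draws the whole window $(a_t,\dots,a_{t+W-1})$ from a distribution depending only on $s_t$ and $t$. These actions are then executed in $\mathcal M$. We denote the expected discounted return by $V_W^{\pi^W}(s)$ and its supremum over $W$-step policies by $V_W^*(s)$. These are the value functions of the $W$-MDP of [MS].[^2] All our statements also hold if both policy classes are restricted to stationary policies.

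Among the states $s_0,\dots,s_t$, the number that the agent does not observe is
$$n_t:=\#\{1\le u\le t: W\nmid u\}=t-\lfloor t/W\rfloor .$$

[^2]: If $H$ is finite and $W\nmid H$, we cut the last window at time $H$, so that both agents collect $H$ rewards. Read literally, [MS] plays that window to its end, and then a constant negative reward produces a positive gap even when $D=0$. For nonnegative rewards, the extra steps can only increase $V_W^*$, so our upper bounds on $V^*-V_W^*$ hold under either convention.

### 2.3 Performance Bias

For $\gamma<1$, let
$$C_W:=\frac{\gamma}{(1-\gamma)^2}-\frac{W\gamma^W}{(1-\gamma^W)^2}=\sum_{t\ge1,\;W\nmid t}t\gamma^t .$$
Theorem 2.1 of [MS] asserts that, for rewards in $[-R_{\max},R_{\max}]$,
$$V^*(s)-V_W^*(s)\le 2R_{\max}\,C_W\,D.\tag{2}$$
We prove the following statement.

**Theorem 2.1.** *For every Markovian policy $\pi$, there is a $W$-step policy $\pi^W$ such that, for every $s\in\mathcal S$,*
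$$\big|V^\pi(s)-V_W^{\pi^W}(s)\big|\le\Delta\sum_{t=0}^{H-1}\gamma^t\big(1-(1-D)^{n_t}\big).\tag{3}$$
*In particular, $V^*(s)-V_W^*(s)$ is at most the right-hand side of (3).*

The bound vanishes for $W=1$ and for deterministic transitions. It applies to every policy, optimal or not, and covers undiscounted finite horizons. Linearizing in $D$ gives the form of (2).

**Corollary 2.2.** *If $\gamma<1$, then, for every $s\in\mathcal S$,*
$$V^*(s)-V_W^*(s)\le(1+\gamma)\,\Delta\,C_W\,D.$$
*In particular, (2) holds for rewards in $[0,R_{\max}]$. For rewards in $[-R_{\max},R_{\max}]$, it holds with $2D$ in place of $D$.*

The last assertion explains the discrepancy with [MS]. Equations (11)–(13) there use $D$ to bound the $L_1$ distance between $P(\cdot|s,a)$ and the point mass at its mode, but this distance can be as large as $2D(P)$. Thus, Corollary 2.2 also covers the theorem with $D$ understood as in that proof.

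## 3 Acting on Predicted States

The policy $\pi^W$ of Theorem 2.1 is given in Algorithm 1. It maintains a prediction $\hat s_t$ of the current state, feeds it to $\pi$, and resets it at each observation.

---

**Algorithm 1:** The $W$-step policy associated with $\pi$.

**Input:** policy $\pi$, predictor $f$, window $W$, horizon $H$.

For each $0\le t<H$:

1. If $W\mid t$, observe $s_t$ and set $\hat s_t\leftarrow s_t$. Otherwise, set $\hat s_t\leftarrow f(\hat s_{t-1},a_{t-1})$.
2. Play $a_t\sim\pi_t(\cdot|\hat s_t)$, drawn with fresh randomness.

---

Within a window, the algorithm reads nothing from the environment except the first state. All the actions of the window can therefore be generated as soon as that state is seen, without changing the law of the trajectory. Hence, Algorithm 1 is a $W$-step policy, and it is stationary whenever $\pi$ is.

## 4 Tightness

In this section, we show that Theorem 2.1 cannot be improved and draw the consequences for (2).

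**A Guessing Task.** Given $D<1$, let $\nu$ be a distribution on a finite set $\mathcal X$ whose largest mass is $1-D$. For $D=1$, let $\nu$ be uniform on $\mathcal X=[0,1]$. Take $\mathcal A=\mathcal X$ and $\mathcal S=\mathcal X\cup\{\dagger\}$, where $\dagger$ is a failure state. The agent has to name its current state:

- if $a=s$, the reward is $r_+$ and the next state is drawn from $\nu$;
- if $a\ne s$, the reward is $r_-$ and the next state is $\dagger$.

Since $\dagger\notin\mathcal A$, the failure state is absorbing. The stochasticity index of this MDP is $D$.

**Theorem 4.1.** *In the guessing task, $V^*(s)-V_W^*(s)$ equals the right-hand side of (3) for every $s\in\mathcal X$.*

So (3) is the exact worst case. If (2) holds for all MDPs with given $\gamma$, $H$, $W$, $D$ and reward interval, then Theorem 2.1 implies it for those parameters.

**A Counterexample to (2).** Let $\nu$ be a fair coin, $r_\pm=\pm1$, $\gamma=1/2$, $W=2$, and $H=\infty$. From either state $s\in\mathcal X$, a closed-loop agent never fails, so $V^*(s)=2$. The best a $2$-step agent can do is name the observed state and guess the next one, succeeding with probability $1/2$. A wrong guess yields the return $-2$ from that time on. Its value $v$ therefore satisfies
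$$v=1+\tfrac12\Big[\tfrac12\big(1+\tfrac v2\big)+\tfrac12(-2)\Big],$$
which gives $v=6/7$. Since $D=1/2$ and $C_2=10/9$,
$$V^*(s)-V_2^*(s)=\frac87>\frac{10}9=2R_{\max}C_2D .$$

The next result describes the extent of the failure and the smallest repair.

**Theorem 4.2.** *Consider rewards in $[-R_{\max},R_{\max}]$ with $R_{\max}>0$. For every $W\ge2$ and $\gamma\in(0,1)$, some finite MDP with $H=\infty$ violates (2). The smallest constant $\kappa$ such that*
$$V^*(s)-V_W^*(s)\le\kappa\,R_{\max}\,C_W\,D$$
*holds for all MDPs with $\gamma<1$, all $W$, and all $s$ is $\kappa=1+\sqrt2$.*

## 5 Related Works

We review earlier bounds for open-loop windows, and then the origin of the ingredients of our proof.

**Open-loop Windows.** Rossi and Shell (2022) study the same model under the name of periodically state-observed MDPs and derive value bounds for planning. Apart from [MS], the closest work is that of Li et al. (2025) on action chunking. They assume that replaying an optimal policy's action sequences changes the relevant marginals by at most $\varepsilon$ in total variation. For rewards in $[0,1]$, their Corollary 1 then bounds the gap by
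$$\frac{\gamma\varepsilon}{(1-\gamma)(1-(1-\varepsilon)\gamma^W)},$$
and their Corollary 2 shows that this is tight for $\varepsilon\le1/2$. They connect the assumption to nearly deterministic dynamics in a separate step, which our argument does not need. Our guessing task is in the spirit of their hard instance. For $W=2$, $H=\infty$ and $\Delta=1$, the bound (3) coincides with their expression at $\varepsilon=D$.

**Most Likely Successors.** Acting on a state predicted through the most likely transitions is the idea of Model Based Simulation, introduced for delayed feedback by Walsh et al. (2009). Algorithm 1 adapts it to periodic observations. The auxiliary model of [MS] is built from the same predictor.

**First-Error Arguments.** Comparing two policies up to their first disagreement is classical, notably in imitation learning (Ross and Bagnell, 2010) and in the coupling analysis of trust region methods (Schulman et al., 2015). Lobel and Parr (2024) obtain a tight simulation lemma by keeping the probability of agreement in product form, as we do. Our contribution is the application of these ideas to the bias of $W$-MDPs, which gives the short proof, the exact worst case in terms of $D(P)$, and the correction of (2).

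## 6 Discussion and Conclusions

The worst-case bias of a $W$-MDP is determined by the time of the first wrong prediction. Each unobserved state is predicted correctly with probability at least $1-D$, and no reward is lost before a mistake. This observation proves the bias theorem of [MS] wherever it is valid and gives the sharp replacement elsewhere.

**Limitations and Future Works.** The index $D(P)$ treats all prediction errors as equally harmful. It equals $1$ for atomless transitions, however small the noise, so informative bounds for such systems require further structure, such as Lipschitz continuity. We have not revisited the sample complexity results of [MS].

## References

[MS] *Trading-off Statistical and Computational Efficiency via $W$-step MDPs: A Policy Gradient Approach.* Manuscript.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

Q. Li, S. Park, and S. Levine. Decoupled Q-chunking. arXiv:2512.10926, 2025.

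S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

F. Rossi and D. A. Shell. Planning under periodic observations: bounds and bounding-based solutions. arXiv:2208.03351, 2022.

J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015.

T. J. Walsh, A. Nouri, L. Li, and M. L. Littman. Learning and planning in environments with delayed feedback. *Autonomous Agents and Multi-Agent Systems*, 18, 2009.

## A Omitted Proofs

### A.1 The Upper Bound

**Theorem 2.1 (restated).** *The policy $\pi^W$ of Algorithm 1 satisfies (3), and the same bound holds for $V^*(s)-V_W^*(s)$.*

*Proof.* Run Algorithm 1 from $s$, and let $\tau\in\{1,2,\dots,\infty\}$ be the first time $t$ with $\hat s_t\ne s_t$. Form a second trajectory that copies this run up to and including the state $s_\tau$, and continues from there under $\pi$. The copied actions were drawn from $\pi_t(\cdot|\hat s_t)=\pi_t(\cdot|s_t)$, so the second trajectory follows $\pi$ throughout. The two rewards at time $t$ are equal if $t<\tau$, and differ by at most $\Delta$ otherwise. Therefore,
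$$\big|V^\pi(s)-V_W^{\pi^W}(s)\big|\le\Delta\sum_{t=0}^{H-1}\gamma^t\,\mathbb P(\tau\le t).$$
Suppose that no mismatch has occurred before time $t\ge1$. If $W\mid t$, then $\hat s_t=s_t$ by construction. Otherwise, $\hat s_t=f(s_{t-1},a_{t-1})$, which equals $s_t$ with conditional probability at least $1-D$ by (1). Hence $\mathbb P(\tau>t)\ge(1-D)^{n_t}$, which proves (3). For the optimal values, use $V_W^*\ge V_W^{\pi^W}$ and take the supremum over $\pi$. $\square$

**Corollary 2.2 (restated).** *If $\gamma<1$, then $V^*(s)-V_W^*(s)\le(1+\gamma)\Delta C_WD$.*

*Proof.* Since $1-(1-D)^n\le nD$, Theorem 2.1 gives
$$V^*(s)-V_W^*(s)\le\Delta B_WD,\qquad B_W:=\sum_{t\ge1}n_t\gamma^t.\tag{4}$$
For $W=1$, we have $B_W=C_W=0$. Let $W\ge2$. As $n_t\le t$, the terms with $W\nmid t$ sum to at most $C_W$. If $W\mid t$, then $n_t\le t-1$ and $W\nmid t-1$, so these terms sum to at most $\gamma C_W$. Thus $B_W\le(1+\gamma)C_W$. The two special cases follow by taking $\Delta=R_{\max}$ and $\Delta=2R_{\max}$. $\square$

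### A.2 Tightness and the Optimal Constant

**Theorem 4.1 (restated).** *In the guessing task, the gap from every $s\in\mathcal X$ equals the right-hand side of (3).*

*Proof.* Playing $a_t=s_t$ earns $r_+$ at every step, so $V^*(s)=r_+\sum_{t<H}\gamma^t$. Fix any $W$-step policy, and let $E_t$ be the event that $a_u=s_u$ for all $u\le t$. The reward at time $t$ is $r_+$ on $E_t$ and $r_-$ on its complement.

If $W\nmid t$, the action $a_t$ is chosen before $s_t$ is drawn. Given $E_{t-1}$ and $a_t$, the state $s_t$ has law $\nu$, so $\mathbb P(E_t)\le(1-D)\mathbb P(E_{t-1})$. At the other times, $\mathbb P(E_t)\le\mathbb P(E_{t-1})$. Hence $\mathbb P(E_t)\le(1-D)^{n_t}$, and the policy loses at least the right-hand side of (3). Theorem 2.1 gives the reverse inequality for the gap. $\square$

**Theorem 4.2 (restated).** *For signed rewards, (2) fails for every $W\ge2$ and $\gamma\in(0,1)$, and the smallest universal replacement for its constant $2$ is $1+\sqrt2$.*

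*Proof.* The right-hand side of (3) is zero if $W=1$ or $\gamma=0$, so fix $W\ge2$ and $\gamma\in(0,1)$. Consider the guessing task with $H=\infty$ and $r_\pm=\pm R_{\max}$. By Theorem 4.1 and dominated convergence, its gap divided by $D$ tends to $2R_{\max}B_W$ as $D\downarrow0$. Together with (4), this shows that the best constant for this pair $(W,\gamma)$ is $2B_W/C_W$.

To compute this ratio, let
$$g(\gamma):=\sum_{t\ge1,\;W\nmid t}\gamma^t=\frac{\gamma(1-\gamma^{W-1})}{(1-\gamma)(1-\gamma^W)},\qquad m_k:=\frac{k\gamma^k}{1-\gamma^k}.$$
Exchanging the order of summation gives $B_W=g(\gamma)/(1-\gamma)$, while $C_W=\gamma g'(\gamma)$. By logarithmic differentiation,
$$\frac{C_W}{B_W}=(1-\gamma)(1+m_1-m_{W-1}+m_W)=1-(1-\gamma)(m_{W-1}-m_W).\tag{5}$$

Write $m_k=\varphi(\lambda k)/\lambda$, where $\lambda=\log(1/\gamma)$ and $\varphi(x)=x/(e^x-1)$. On $(0,\infty)$, the function $\varphi$ is strictly decreasing, because $(e^x-1)/x$ is strictly increasing. It is also convex, because
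$$\varphi''(x)=\frac{(x/2)\coth(x/2)-1}{2\sinh^2(x/2)}>0 .$$
It follows that
$$0<m_{W-1}-m_W\le m_1-m_2=\frac{\gamma}{1+\gamma}.$$
Substituting into (5), we obtain
$$2<\frac{2B_W}{C_W}\le\frac{2(1+\gamma)}{1+\gamma^2},$$
with equality on the right for $W=2$. The left inequality shows that the guessing task violates (2) for all sufficiently small $D>0$. The right-hand side attains its maximum $1+\sqrt2$ at $\gamma=\sqrt2-1$. $\square$
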